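# The price of the Gaussian assumption in time-invariant linear filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kalman-Lévy filter of Sornette and Ide adapts the gain of a linear filter to heavy-tailed noise. We determine how much any such adaptation can gain over the ordinary stationary Kalman filter. We consider time-invariant systems with $N$ state variables, $d$ independent noise sources with a common symmetric law, nondegenerate observation noise and a stable stationary Kalman filter. For every such law and every nonnegative convex loss, the Kalman error is no worse than $\Lambda$ times the error of any other linear filter, where $\Lambda=(2/\pi+o(1))\sqrt d\,N\ln N$. This factor does not depend on the system matrices. The constant $2/\pi$ is sharp: under Cauchy noise, direct substitution of a single observation can gain that much. For a tail exponent $1<\mu<\infty$, the largest possible gain in error scale has exact order $(Nd)^{|1/2-1/\mu|}$. No linear filter that must serve both $\mu$ and $\mu/(\mu-1)$ has a worst-case loss of smaller order. For $\mu<1$, the gain is unbounded already in one dimension.

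## 1 Introduction and Motivation

The error of a linear filter is a weighted sum of past noises. The Kalman-Gaussian (KG) filter minimizes the $\ell^2$ norm of the weights. When the noises have power law tails with exponent $\mu$, large errors are governed by the $\ell^\mu$ norm instead. Sornette and Ide [1] built their Kalman-Lévy (KL) filter on this observation. In their univariate experiment with $\mu=1.2$, it lowers the scale factor of the analysis error from $1.24$ to $0.99$.

This raises two questions:

- Can a better linear filter, or a more favorable system, make the improvement arbitrarily large?
- What must be lost by an operator who does not know the exponent?

Elementary inequalities do not answer them. For a filter that remembers $n$ time steps, the $\ell^2$ and $\ell^\mu$ norms can differ by a factor $n^{|1/2-1/\mu|}$. Weakly damped modes make $n$ arbitrarily large, even with one state variable.

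We show that the length of the memory plays no role for time-invariant systems with a stable stationary KG filter. Let $N$ be the number of state variables and $d$ the number of noise sources. The largest ratio between the error scale of the KG filter and that of another linear filter is as follows.

| Tail exponent | Largest ratio |
|---|---|
| $0<\mu<1$ | infinite |
| $\mu=1$ | $(2/\pi+o(1))\sqrt d\,N\ln N$ as $N\to\infty$ |
| $1<\mu<\infty$ | $(Nd)^{\lvert 1/2-1/\mu\rvert}$, up to constants depending on $\mu$ |

The factor in the middle line is also valid for every symmetric law common to the sources and every nonnegative convex loss. It thus gives an approximate Gauss-Markov theorem that needs no variance. The filter that enjoys these guarantees is the unmodified KG filter, which uses no information on the shape of the noise. All comparisons are with linear filters. Nonlinear filters pose a different problem, for which see for instance [6].

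Earlier work falls into three groups.

(i) Minimum-dispersion filters and predictors were constructed by Stuck [2], Cline and Brockwell [3], Le Breton and Musiela [4], and in [1]. The comparisons with the Gaussian solution that we know concern particular models or simulations [1,5]. We have found no bound uniform over all systems of a given dimension.

(ii) Boyd and Doyle [7] proved that the peak gain of a stable system of order $N$ is at most $2N+1$ times its root-mean-square gain. We use their Hankel matrix argument, and their example of all-pass factors with separated time scales. Applied directly to the projection introduced below, their inequality gives only the order $N^2$ at $\mu=1$.

(iii) Uniform bounds for least-squares projections are a classical subject, exemplified by Shadrin's theorem on splines [8]. For signals obeying a linear recurrence, Ostrovskii [9] constructed special reproducing filters whose spectra are small in all $\ell^p$ norms at once. Our treatment of $\mu>1$ adapts the decomposition of Nazarov, Oberlin and Thiele [10], which rests on an inequality of Borwein and Erdélyi [11].

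Section 2 reduces the comparison to the norm of one projection and treats the simplest cases. Section 3 deals with arbitrary symmetric noise, and section 4 with power laws. The analytic estimates are proved in two appendices.

## 2 The Kalman-Gaussian filter as a projection

### 2.1 Formulation of the Problem

The state $x_k\in\mathbb R^N$ and the observations $y_k\in\mathbb R^L$ obey
$$
x_k=Mx_{k-1}+G^\eta\omega^\eta_k,\qquad y_k=Hx_k+G^\epsilon\omega^\epsilon_k . \tag{1}
$$
The entries of all the vectors $\omega_k=(\omega_k^\eta,\omega_k^\epsilon)\in\mathbb R^d$ are independent, with a common symmetric law. Unequal amplitudes and dependence between variables are carried by the matrices $G$. In [1], $d=N+L$. We also allow $\omega^\eta$ to be absent, and then speak of a *perfect model*.

We call the system *regular* if $G^\epsilon$ has rank $L$, the pair $(M,H)$ is detectable, and no eigenvalue of $M$ on the unit circle is uncontrollable from $G^\eta$. The Riccati equation written for sources of unit variance then has a stabilizing solution [12, Appendix E]. It defines the stationary KG filter
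$$
x^{\rm a}_k=Mx^{\rm a}_{k-1}+K(y_k-HMx^{\rm a}_{k-1}),
$$
and $A=(I-KH)M$ has spectral radius less than one. For noise of finite variance this is the usual Kalman filter. Otherwise it is the Gaussian design with the same characteristic scales, as in section 4.3.3 of [1].

A general linear filter estimates a *target* $c^Tx_0$ by $\sum_{j\ge0}f_j^Ty_{-j}$. Put
$$
p_0=c-H^Tf_0,\qquad p_j=M^Tp_{j-1}-H^Tf_j,\qquad w_j=\big((G^{\eta})^Tp_j,\,-(G^{\epsilon})^Tf_j\big).
$$
Induction on $n$ gives
$$
c^Tx_0-\sum_{j=0}^nf_j^Ty_{-j}=\sum_{j=0}^nw_j^T\omega_{-j}+p_n^TMx_{-n-1}. \tag{2}
$$
A filter that forgets the remote past has $p_n\to0$. We call a filter *admissible* under the weaker requirement that $f$ and $p$ be bounded. Let $W(c)$ be the set of weight sequences $w$ of admissible filters. The stationary error is
$$
Z(w)=\sum_{j\ge0}w_j^T\omega_{-j}.
$$
The KG filter is admissible, with weights $w^G_j=B^T(A^T)^jc$, where $B=[(I-KH)G^\eta,\,-KG^\epsilon]$.

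We write $|\cdot|$ for the Euclidean norm, and $\|w\|_\mu$ for the $\ell^\mu$ norm of all the scalar entries of $w$. For Lévy sources with exponent $\mu$, $Z(w)$ is distributed as $\|w\|_\mu$ times one source. For power law sources of unit scale factor, the addition rule of [1] assigns to $Z(w)$ the scale factor $\|w\|_\mu^\mu$. We therefore call $\|w\|_\mu$ the *error scale*, and study
$$
R_\mu(N,d)=\sup\frac{\|w^G\|_\mu}{\|w\|_\mu}.
$$
The supremum is over regular systems with at most $N$ states and $d$ sources, all targets $c$, and all nonzero $w\in W(c)$.

Throughout, $\delta_s\xi$ is the sequence equal to $\xi$ at time $s$ and zero elsewhere. A sequence $g$ is identified with its generating function $g(z)=\sum g_jz^j$.

### 2.2 Solution

Let $S$ be the innovation covariance for sources of unit variance, and put $\nu_k=S^{-1/2}(y_k-HMx^{\rm a}_{k-1})$. The error $e_k=x_k-x_k^{\rm a}$ obeys $e_k=Ae_{k-1}+B\omega_k$. Hence $\nu_k=\sum_{j\ge0}\Theta_j^T\omega_{k-j}$, where
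$$
\Theta_0=[HG^\eta,\,G^\epsilon]^TS^{-1/2},\qquad \Theta_j=B^T(A^T)^{j-1}M^TH^TS^{-1/2}\quad(j\ge1). \tag{3}
$$
On sequences indexed by $j\ge0$, define
$$
(Tu)_j=\sum_{i=0}^j\Theta_{j-i}u_i,\qquad P=I-TT^* .
$$
The entries of $T$ and $P$ decay exponentially away from the diagonal, so these operators and $T^*$ act on bounded sequences.

**Lemma 1.** *For a regular system, $P$ is an orthogonal projection, and $Pw=w^G$ for every $w\in W(c)$.*

*Proof.* Take sources of unit variance. The gain $K$ makes $e_k$ uncorrelated with $\nu_k$. By the recursion for $e_k$, all later errors and innovations are also uncorrelated with $\nu_k$. In terms of coefficients, these classical relations read
$$
T^*T=I,\qquad T^*w^G=0 .
$$
In particular $P$ is an orthogonal projection, and $\Theta(z)^*\Theta(z)=I$ for $|z|=1$.

Now start the system and the KG filter from zero at time $-n-1$. We have
$$
x_k^{\rm a}=Mx^{\rm a}_{k-1}+KS^{1/2}\nu_k,\qquad y_k=Hx_k^{\rm a}+(I-HK)S^{1/2}\nu_k .
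$$
These equations have the form (1). Identity (2) therefore gives
$$
c^Tx_0^{\rm a}-\sum_{j=0}^nf_j^Ty_{-j}=\sum_{j=0}^nu_j^T\nu_{-j},\qquad u_j=S^{1/2}\big(K^Tp_j-(I-HK)^Tf_j\big).
$$
Add $c^Te_0$ and compare the coefficients of $\omega_{-j}$. Since $n$ is arbitrary, $w=w^G+Tu$ with $u$ bounded. Applying $P$ gives the result. ∎

### 2.3 Special cases

**Perfect models.** All our time-invariant examples come from one construction.

**Lemma 2.** *Let $E\ne\{0\}$ be a finite-dimensional subspace of $\ell^2(\mathbb N;\mathbb R^d)$ that the backward shift $(g_0,g_1,\dots)\mapsto(g_1,g_2,\dots)$ maps onto itself. Let $P_E$ be the orthogonal projection onto $E$. There is a regular perfect model with $\dim E$ states and $d$ sources such that:*

1. *every bounded $f$ is an admissible filter for exactly one target, and $w=-f$;*
2. *two filters have the same target exactly when their difference is orthogonal to $E$;*
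3. *the KG filter for the target of $f$ is $P_Ef$.*

*Proof.* Take $E$ as the state space. Let $M$ be the inverse of the backward shift, $Hg=g_0$ and $G^\epsilon=I$. Then $HM^{-j}g=g_j$, so the system is observable. Since $M^{-j}\to0$, all eigenvalues of $M$ have modulus greater than one, and the system is regular.

The recursion for $p$ gives
$$
p_n=(M^T)^n\Big(c-\sum_{j\le n}(M^T)^{-j}H^Tf_j\Big).
$$
For bounded $f$, this is bounded exactly when $c=\sum_{j\ge0}(M^T)^{-j}H^Tf_j$. Equivalently, $c^Tg=\langle f,g\rangle$ for all $g\in E$. This proves 1 and 2. By Lemma 1, the KG filter has the least $\ell^2$ norm among filters with a given target, which proves 3. ∎

If $f$ has finite support in this model, then so has $p$. The filter then forgets the initial state exactly.

**Case $\mu<1$.** Let $d=1$, and let $E$ be spanned by $(\rho^j)$ with $0<\rho<1$. Direct substitution $f=\delta_0$ has error scale $1$. The KG filter $P_E\delta_0=(1-\rho^2)(\rho^j)$ has error scale $(1-\rho^2)(1-\rho^\mu)^{-1/\mu}$. Letting $\rho\to1$, we get
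$$
R_\mu(1,1)=\infty\qquad(0<\mu<1). \tag{4}
$$

**Time-dependent observations.** Let a constant scalar be observed once with $H=1$ and $n$ times with $H=n^{-1/2}$. The least-squares weights are $\frac12(1,n^{-1/2},\dots,n^{-1/2})$. For $\mu<2$, compare them with $(1,0,\dots,0)$, and for $\mu>2$ with $(0,n^{-1/2},\dots,n^{-1/2})$. The ratio of error scales is at least $\frac12n^{|1/2-1/\mu|}$. The results below thus need time invariance.

## 3 Arbitrary symmetric noise

### 3.1 Statement of the result

Put
$$
\Lambda=\sqrt d\,N\Big(\frac2\pi\ln N+12\Big).
$$

**Theorem 1.** *(i) Consider a regular system with $N$ states and $d$ independent sources having any common symmetric law. Let $w\in W(c)$, and suppose that the series $Z(w)$ and $Z(w^G)$ converge almost surely. Then, for every convex $\psi:\mathbb R\to[0,\infty)$,*
$$
\mathbb E\,\psi\big(Z(w^G)\big)\le\mathbb E\,\psi\big(\Lambda Z(w)\big). \tag{5}
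$$
*Moreover, $R_\mu(N,d)\le\Lambda$ for $1\le\mu\le\infty$.*

*(ii) As $N\to\infty$, uniformly in $d$,*
$$
R_1(N,d)\ge\frac2\pi\sqrt d\,N\big(\ln N-\ln\ln N-O(1)\big).
$$
*The same lower bound holds for any number depending only on $N$ and $d$ that can replace $\Lambda$ in (5).*

### 3.2 The upper bound

Call $g_j=UX^jv$ ($j\ge0$) a *free response of order $N$* if $X$ is an $N\times N$ matrix of spectral radius less than one, $U$ is a matrix and $v$ is a vector. The next two estimates are proved in Appendix A.

**Lemma 3.** *Let $g$ be a free response of order $N$. Suppose that the $g_j$, $j\geq 0$, are the Fourier coefficients of nonnegative index of a vector function $\phi$ with $|\phi|\le\tau$ on the unit circle. Then*
$$
\sum_{j\ge0}|g_j|\le2N\tau,\qquad\sum_{j\ge0}(j+1)|g_j|^2\le N\tau^2 .
$$

**Lemma 4.** *For $s\ge0$ and $|z|=1$, the operator norm of $\sum_{j>s}\Theta_jz^j$ is at most $\frac1\pi\ln N+\frac92$.*

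Let $\Theta$ also denote convolution by (3) on sequences indexed by $\mathbb Z$. It is an isometry, so $\Pi=\Theta\Theta^*$ is an orthogonal projection. Let $\chi_+$ and $\chi_-$ denote restriction to $j\ge0$ and to $j<0$. Then
$$
P=\chi_+(I-\Pi)\chi_++Q,\qquad Q=\chi_+\Theta\chi_-\Theta^*\chi_+ . \tag{6}
$$
The first term is the one that also occurs in smoothing. The second accounts for the absence of future observations.

By (3), the kernel of $\Pi$ has the form
$$
\Pi_j=\sum_{i\ge0}\Theta_{j+i}\Theta_i^T=B^T(A^T)^{j-1}U,\qquad\Pi_{-j}=\Pi_j^T\qquad(j\ge1), \tag{7}
$$
for a fixed matrix $U$. Let $|\xi|=1$. On the unit circle, $\Pi(z)$ is an orthogonal projection, so $|(\Pi(z)-\frac12I)\xi|=\frac12$. Apply Lemma 3 to $z^{-1}(\Pi(z^{\pm1})-\frac12I)\xi$. Each of the two sums $\sum_{j\ge1}|\Pi_{\pm j}\xi|$ is then at most $N$. Since $0\le\Pi_0\le I$,
$$
\sum_j\big|\big((I-\Pi)\delta_s\xi\big)_j\big|\le1+2N .
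$$

Next, $Q\delta_s\xi=\chi_+\Theta v$ with $v(z)=z^s\sum_{i>s}z^{-i}\Theta_i^T\xi$. By (3), $\chi_+\Theta v$ is a free response of order $N$ whenever $v$ is bounded and supported on negative times. Apply Lemma 3 with $\phi(z)=\Theta(z)v(z)$, and bound $|\phi|=|v|$ by Lemma 4. This gives
$$
\sum_j|(Q\delta_s\xi)_j|\le2N\Big(\frac1\pi\ln N+\frac92\Big).
$$

Passing from the Euclidean norm to the $\ell^1$ norm in $\mathbb R^d$ costs a factor $\sqrt d$. Every column of $P$ therefore has $\ell^1$ norm at most $\Lambda$, and by symmetry so has every row. Interpolation and Lemma 1 give $R_\mu\le\Lambda$ for $1\le\mu\le\infty$.

Inequality (5) now follows by a standard majorization argument. Fix $m\le n$. Restrict $P/\Lambda$ to the times $0,\dots,n$, and replace the rows with times greater than $m$ by zero. The absolute row and column sums of this matrix are at most one. By Birkhoff's theorem, it is a convex combination of signed permutation matrices.

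Let $w^{(n)}$ be the truncation of $w$ at time $n$. A signed permutation of its entries leaves the law of $Z(w^{(n)})$ unchanged. Convexity gives
$$
\mathbb E\,\psi\Big(\sum_{j\le m}(Pw^{(n)})_j^T\omega_{-j}\Big)\le\mathbb E\,\psi\big(\Lambda Z(w^{(n)})\big)\le\mathbb E\,\psi\big(\Lambda Z(w)\big).
$$
The last step holds because $Z(w)-Z(w^{(n)})$ is symmetric and independent of $Z(w^{(n)})$. Let $n\to\infty$ and then $m\to\infty$. Lemma 1 and Fatou's lemma give (5). ∎

### 3.3 Quality of the bound: direct substitution

We construct a system in which one past observation, used alone, beats the KG filter by the factor in (ii).

**Step 1. A large partial sum.** We use Landau's extremal function [13]. Let $n\ge1$, and put
$$
\kappa_k=4^{-k}\binom{2k}k,\qquad q(z)=\sum_{k=0}^n\kappa_kz^k,\qquad\beta(z)=\frac{z^nq(1/z)}{q(z)} .
$$
The $\kappa_k$ are positive and strictly decreasing, so $q$ has no zero in the closed unit disc (Eneström-Kakeya). Thus $\beta$ is a real Blaschke product of degree $n$, with $\beta(1)=1$ and $\beta(0)\ne0$.

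Since $q(z)^2=(1-z)^{-1}+O(z^{n+1})$, the sum $\gamma=\sum_{j\le n}\beta_j$ is the coefficient of $z^n$ in $\beta q^2=z^nq(1/z)q(z)$. Hence $\gamma=\sum_{k\le n}\kappa_k^2>1$. Wallis' inequality $\kappa_k^2\ge1/(\pi(k+\frac12))$ gives
$$
\gamma\ge\frac1\pi\ln n .
$$

**Step 2. The system.** Let $e=(1,0,\dots,0)$ and $\bar e=d^{-1/2}(1,\dots,1)$ in $\mathbb R^d$. Put $v_1=(e+\bar e)/|e+\bar e|$, and $v_i=\bar e$ for $i\ge2$. For $0<\rho<1$, put
$$
k_\rho(z)=\frac{(1-\rho)(1+z)}{2(1-\rho z)},\qquad\text{so that}\qquad 1-2k_\rho(z)=\frac{\rho-z}{1-\rho z}.
$$
For $1\le i\le m=N-n$, define
$$
\Psi^{(0)}=I+(\beta-1)ee^T,\qquad\Psi^{(i)}=(I-2k_{\rho_i}v_iv_i^T)\Psi^{(i-1)} .
$$
Each factor multiplies one direction by a Blaschke product and fixes the orthogonal directions. It acts on $\ell^2(\mathbb N;\mathbb R^d)$ as an isometry, whose range has codimension equal to the degree of that product.

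Let $T_i$ be multiplication by $\Psi^{(i)}$, and let $E$ be the orthogonal complement of the range of $T_m$. Then $\dim E=N$ and $P_E=I-T_mT_m^*$. The backward shift maps $E$ into itself. It is injective on $E$, because $\delta_0\xi\in E$ implies $\Psi^{(m)}(0)^T\xi=0$, and $\Psi^{(m)}(0)$ is invertible. So Lemma 2 applies.

**Step 3. Separated time scales.** Take $f=\delta_ne$, and put $g^{(i)}=T_iT_i^*f$. By Step 1, $g^{(0)}(1)=\gamma e$, so $\|g^{(0)}\|_1\ge\gamma$.

Fix $\rho_1,\dots,\rho_{i-1}$ and let $\rho_i\to1$. The coefficients of $k_{\rho_i}$ are positive, have sum one and tend to zero uniformly. Also $\|(1-z)k_{\rho_i}\|_1\to0$. Hence $k_{\rho_i}g-k_{\rho_i}g(1)\to0$ in $\ell^1$ for every fixed $g\in\ell^1$.

The sequence $T_i^*f$ is supported on $0,\dots,n$, and depends only on the first $n+1$ coefficients of $\Psi^{(i)}$. It therefore tends to $T_{i-1}^*f$. Since $\Psi^{(i)}$ stays bounded in $\ell^1$,
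$$
g^{(i)}=g^{(i-1)}-2k_{\rho_i}v_iv_i^Tg^{(i-1)}(1)+o(1)\qquad\text{in }\ell^1 .
$$
The mass of the second term escapes to infinity. Consequently
$$
\|g^{(i)}\|_1\to\|g^{(i-1)}\|_1+2\|v_i\|_1\,|v_i^Tg^{(i-1)}(1)|,\qquad g^{(i)}(1)\to(I-2v_iv_i^T)g^{(i-1)}(1).
$$
The first reflection sends $\gamma e$ to $-\gamma\bar e$. In the limit, each later factor reverses this vector and adds $2\sqrt d\,\gamma$ to the norm. Choose $\rho_1,\dots,\rho_m$ in turn close enough to one. Since $\gamma>1$, we obtain
$$
\|P_Ef\|_1\ge\|g^{(m)}\|_1-1\ge2(N-n-1)\sqrt d\,\gamma,\qquad\|f\|_1=1 .
$$
The choice $n=\lceil N/\ln N\rceil$ proves the bound on $R_1$.

Finally, take $\psi(x)=|x|$ and Lévy sources with $1<\mu<2$. Any constant valid in (5) is at least $\|P_Ef\|_\mu$, which tends to $\|P_Ef\|_1$ as $\mu\downarrow1$. This completes the proof of Theorem 1. ∎

## 4 Power law and Lévy noise

### 4.1 Statement of the results

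Write $a=|1/2-1/\mu|$ and $\mu'=\mu/(\mu-1)$. The exponents $\mu$ and $\mu'$ have the same $a$. Below, $c_0>0$ is an absolute constant and $C_\mu$ depends only on $\mu$.

**Theorem 2.** *For $1<\mu<\infty$ and all $N,d\ge1$,*
$$
c_0(Nd)^a\le R_\mu(N,d)\le C_\mu(Nd)^a .
$$

The dependence on $N$ is therefore discontinuous at the Cauchy law. It is below $\sqrt N$ in order for every fixed $\mu\in(1,\infty)$, and is $N\ln N$ at $\mu=1$.

**Theorem 3.** *For all $N,d\ge1$, there are a regular system with at most $N$ states and $d$ sources, and a target $c$, with the following property. For every $1\le\mu\le2$ and every $w\in W(c)$,*
$$
\max_{r\in\{\mu,\mu'\}}\ \frac{\|w\|_r}{\inf_{\tilde w\in W(c)}\|\tilde w\|_r}\ \ge\ c_0(Nd)^a .
$$

Thus, for $1<\mu\le2$, the KG filter has the best worst-case order among all linear filters that must serve both exponents.

The upper bound in Theorem 2 is proved in Appendix B. We now prove the two lower bounds.

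### 4.2 An example based on quadratic residues

Let $m$ be the largest prime $m\le N$ with $m\equiv1\pmod4$, or $m=1$ if there is none. By the prime number theorem for progressions, $m/N$ is bounded below by an absolute positive constant. Define on $\mathbb Z/m\mathbb Z$
$$
\sigma(j)=\frac1{\sqrt m}\Big(\frac jm\Big)+\frac1m ,
$$
where $(\frac jm)$ is the Legendre symbol. For $m=1$, put $\sigma=1$.

The function $\sigma$ is even, and $|\sigma|\le2/\sqrt m$. By the evaluation of Gauss sums, its discrete Fourier transform takes only the values $\pm1$. Cyclic convolution with $\sigma$ is therefore an orthogonal involution.

Let $e=(1,0,\dots,0)$. Let $e'=(d-1)^{-1/2}(0,1,\dots,1)$ if $d\ge2$, and $e'=e$ if $d=1$. Put $\rho=2^{-1/m}$ and $D=m\max(d-1,1)$. Let $E$ consist of the sequences
$$
h_j=\rho^j\big(g(j)\,e+(\sigma*g)(j)\,e'\big),\qquad g:\mathbb Z/m\mathbb Z\to\mathbb R. \tag{8}
$$
This space has dimension at most $m$ and satisfies the hypothesis of Lemma 2.

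Consider the concentrated filter $f'=\delta_0e$, and the spread filter $f''$ with $f''_j=\rho^{-j}\sigma(j)e'$ for $0\le j<m$ and $f''_j=0$ otherwise. Their inner products with (8) are both $g(0)$ if $d\ge2$, and both $g(0)+(\sigma*g)(0)$ if $d=1$. They therefore have the same target $c$. We have $\|f''\|_2\le2$ and $\|f''\|_\infty\le4D^{-1/2}$. For $1\le\mu\le2$, this gives
$$
\|f'\|_\mu=1,\qquad\|f''\|_{\mu'}\le4D^{-a}.
$$

Now let $g$ in (8) be the indicator of $0$. Write $h=h'+h''$ for the two terms of (8). Then $\langle f',h\rangle\ge1$ and $\|h'\|_1=2$. Also $\|h''\|_2\le2$ and $\|h''\|_\infty\le2D^{-1/2}$, so $\|h''\|_{\mu'}\le2D^{-a}$. Every admissible filter $f$ for $c$ thus satisfies
$$
1\le\langle f,h\rangle\le2\|f\|_{\mu'}+2D^{-a}\|f\|_\mu\le10\,D^{-a}\max\Big(\frac{\|f\|_{\mu'}}{\|f''\|_{\mu'}},\ \frac{\|f\|_\mu}{\|f'\|_\mu}\Big).
$$
This proves Theorem 3.

Apply the same inequality to $f=P_Ef'=P_Ef''$. It shows that $P_E$ has norm at least $D^a/10$ on $\ell^\mu$ or on $\ell^{\mu'}$. These two norms are equal, since $P_E$ is symmetric. Lemma 2 now gives the lower bound of Theorem 2 for both exponents. ∎

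### 4.3 Consequences for the Kalman-Lévy filter

The KL filter starts at a finite time, and its gains vary from cycle to cycle. The gains do not depend on the data, so the filter is linear. We check that the bounds apply to it in the long run.

Let the assimilation start at time $-n-1$. Suppose that the prior error is a fixed invertible linear image of $N$ further independent sources. By (2), the error scale $s_n$ of any linear estimate dominates $\|w^{(n)}\|_\mu$, and also a fixed positive multiple of $|M^Tp_n|$.

Continue the estimate into the past by the KG filter for the target $M^Tp_n$. This produces some $w\in W(c)$ whose part beyond time $n$ has $\ell^1$ norm $O(s_n)$. The entries of $P$ decay exponentially, so this part contributes $o(s_n)$ to the norm of $Pw$ on the times $j\le n/2$. Lemma 1 then gives
$$
\liminf_{n\to\infty}s_n\ \ge\ \frac{\|w^G\|_\mu}{\|P\|_{\ell^\mu\to\ell^\mu}}\qquad(1\le\mu<\infty),
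$$
whatever gains are used. Summing $\mu$-th powers over the coordinates gives the criterion of [1]. For a regular system and $1<\mu<\infty$, no linear filter can asymptotically divide the trace of the KG tail-covariance by more than $C_\mu^\mu(Nd)^{|1-\mu/2|}$. We do not claim that the KL recursion itself attains this limit.

The absence of dynamical noise is not essential to the lower bounds of Theorems 1 and 2. If we add $G^\eta=\delta I$, the stabilizing Riccati solution depends continuously on $\delta$. So do the weights of a filter with finitely supported $f$ and $p$. Those lower bounds therefore hold with full-rank dynamical noise, with the number $L$ of sensors in place of $d$.

## 5 Conclusion

For regular time-invariant systems and $\mu\ge1$, the benefit of designing a linear filter for heavy tails is bounded in terms of the dimensions alone. We have found its exact order for $1<\mu<\infty$, and its leading constant for $\mu=1$. That constant also governs the comparison under arbitrary symmetric noise and convex loss. Unbounded gains at fixed dimension occur when $\mu<1$, or when the system varies in time.

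One question remains open. A single filter that must serve all $1\le\mu\le\infty$ loses a factor of order at least $\sqrt{Nd}$ in the worst case, by Theorem 3. The KG filter loses a factor of order $\sqrt d\,N\ln N$. We do not know whether another filter attains the smaller order.

## Appendix A. Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** We follow the Hankel matrix method of [7]. The matrix $(g_{i+j})_{i,j\ge0}$ maps scalar sequences to vector sequences. Its rank is at most $N$. It is a corner of the operator of multiplication by $\phi$, so its norm is at most $\tau$.

Its squared Hilbert-Schmidt norm is $\sum(j+1)|g_j|^2$, and is therefore at most $N\tau^2$. Its trace norm is at most $N\tau$. Test it between the orthonormal families $(\delta_i)$ and $(\delta_i\xi_i)$, where $\xi_i$ is a unit vector along $g_{2i}$. This gives $\sum|g_{2i}|\le N\tau$. Using $(\delta_{i+1}\xi_i)$, with $\xi_i$ along $g_{2i+1}$, bounds the odd terms in the same way. ∎

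**Proof of Lemma 4.** Fix unit vectors $\xi,\xi'$ and $|\zeta|=1$, and put $\varphi(z)=\xi^*\Theta(\zeta z)\xi'$. By (3), this is a rational function of degree at most $N$ with no pole in the closed unit disc, where $|\varphi|\le1$. Spijker's lemma [14] states that such a function has total variation at most $2\pi N$ on the unit circle.

Since $|\varphi(1)|\le1$, it suffices to bound the modulus of
$$
\sum_{j<n}\varphi_j=\frac1{2\pi}\int_{-\pi}^{\pi}\varphi(e^{i\theta})\,(1-e^{-in\theta})\,k(\theta)\,d\theta,\qquad k(\theta)=\frac1{1-e^{-i\theta}}=\frac12-\frac i2\cot\frac\theta2,
$$
by $\frac1\pi\ln N+\frac72$ for every $n\ge1$. Put $\theta_1=\min(\pi,N/n)$, and split the integral into four parts.

1. The range $|\theta|\le1/n$ contributes at most $1/\pi$, since the integrand is bounded by $n$.

2. On $|\theta|>1/n$, the term $\varphi k$ gives $\frac1{2\pi i}\int\varphi(z)\,dz/(z-1)$. Cauchy's theorem moves the path to the arc centered at $1$ that has the same endpoints and lies inside the disc. This arc subtends an angle less than $\pi$, so the contribution is at most $1/2$.

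3. On $1/n<|\theta|\le\theta_1$, the term $e^{-in\theta}\varphi k$ contributes at most
$$
\frac1\pi\int_{1/n}^{\theta_1}\frac{d\theta}{2\sin(\theta/2)}=\frac1\pi\ln\frac{\tan(\theta_1/4)}{\tan(1/(4n))}\le\frac1\pi\ln\frac{4N}\pi .
$$

4. If $\theta_1<\pi$, the same term remains on $[\theta_1,2\pi-\theta_1]$. There $|k|\le b=\pi n/(2N)$, and $k$ has variation at most $2b$. Integration by parts bounds the contribution by $(4b+2\pi Nb)/(2\pi n)\le1+\pi/2$.

The four bounds add up to less than $\frac1\pi\ln N+\frac72$. ∎

## Appendix B. Proof of the upper bound in Theorem 2

By Lemma 1, we must bound the norm of $P$ on $\ell^\mu$. Since $P$ is an orthogonal projection, duality lets us assume $1<\mu<2$. Put $[f]_\mu=(\sum_j|f_j|^\mu)^{1/\mu}$. Then $[f]_\mu\le\|f\|_\mu\le d^a[f]_\mu$. By (6), it suffices to prove, for finitely supported $f$, that
$$
[\Pi f]_\mu\le C_\mu N^a[f]_\mu,\qquad[Qf]_\mu\le C_\mu N^a[f]_\mu . \tag{9}
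$$
We use the Hausdorff-Young inequality, the M. Riesz projection theorem and real interpolation [15]. They hold for functions with values in a Hilbert space, with constants independent of its dimension.

### B.1 The operator $\Pi$

We adapt [10,11], with the local responses of $\Pi$ in place of pure frequencies.

For a finite interval $J\subset\mathbb Z$, let $E_J$ be the span of the restrictions to $J$ of the sequences $\Pi\delta_s\xi$ with $s\notin J$. By (7), $\dim E_J\le2N$. If $b$ is supported in $J$ and orthogonal to $E_J$, then $\Pi b$ vanishes outside $J$, because $\Pi$ is self-adjoint.

Put
$$
\lambda_J(t)=\sup\{|g_t|^2:\ g\in E_J,\ \|g\|_2\le1\}.
$$
Expanding in an orthonormal basis gives $\sum_{t\in J}\lambda_J(t)\le2N$. If $t\in J'\subset J$, restriction maps $E_J$ into $E_{J'}$, so $\lambda_J(t)\le\lambda_{J'}(t)$.

Let $r=r(t)$ be the distance from $t$ to $\mathbb Z\setminus J$. The $r$ intervals $J'$ of cardinality $r$ that contain $t$ all lie in $J$. By translation invariance, their values $\lambda_{J'}(t)$ add up to at most $2N$. Hence
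$$
\lambda_J(t)\le2N/r(t). \tag{10}
$$

Fix $\alpha>0$. Let $\Omega$ be the union of all intervals on which the mean of $|f_t|$ exceeds $\alpha$. It is finite. A minimal subcover has overlap at most two, so $|\Omega|\le2[f]_1/\alpha$. Outside $\Omega$ we have $|f_t|\le\alpha$.

Let $J$ be a maximal interval of $\Omega$. The two points adjacent to $J$ lie outside $\Omega$. The sum of $|f_t|$ over the first $r$ points of $J$, or over the last $r$, is therefore at most $\alpha(r+1)\le2\alpha r$. Summation by parts from each end gives
$$
\sum_{t\in J}|f_t|\,r(t)^{-1/2}\le8\alpha|J|^{1/2}.
$$
By (10), the orthogonal projection $g_J$ of $f|_J$ onto $E_J$ satisfies $\|g_J\|_2^2\le128N\alpha^2|J|$.

Let $g$ equal $g_J$ on each such $J$, and equal $f$ outside $\Omega$. Then $\Pi f=\Pi g$ outside $\Omega$, and
$$
\|g\|_2^2\le\alpha[f]_1+128N\alpha^2|\Omega|\le257N\alpha[f]_1 .
$$
Take $\alpha=\tau/\sqrt N$. Chebyshev's inequality gives
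$$
\#\{t:|(\Pi f)_t|>\tau\}\le|\Omega|+\tau^{-2}\|g\|_2^2\le259\sqrt N\,[f]_1/\tau .
$$
The operator $\Pi$ is also a contraction on $\ell^2$. The Marcinkiewicz theorem gives the first bound in (9), since $(\sqrt N)^{2/\mu-1}=N^a$.

### B.2 The operator $Q$

The estimate that follows is a Lorentz-space relative of Pekarskii's Bernstein inequalities for rational functions [16].

Put $v=\chi_-\Theta^*f$ and $g=Qf=\chi_+\Theta v$. Give the unit circle total measure one. Let $V$ be the decreasing rearrangement of the continuous function $|v(z)|$, with $V(t)=0$ for $t\ge1$.

For $1<p\le2$, the map $f\mapsto v(z)$ is bounded from the norm $[\,\cdot\,]_p$ to $L^{p'}$, with a constant depending only on $p$. This follows from the Hausdorff-Young inequality, the bound $\|\Theta(z)^*\|\le1$ and the Riesz theorem. Real interpolation shows that it is bounded from $[\,\cdot\,]_\mu$ to the Lorentz space $L^{\mu',\mu}$. That is,
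$$
\int_0^1t^{\mu-2}V(t)^\mu\,dt\le C_\mu[f]_\mu^\mu . \tag{11}
$$

We claim that, for every integer $n\ge1$,
$$
\sum_{j\ge n-1}|g_j|^2\le12\int_0^{N/n}V(t)^2\,dt . \tag{12}
$$
Let $\tau=V(N/n)$. If $\tau=0$, the claim follows from $\|g\|_2\le\|v\|_2$.

If $\tau>0$, we use the classical truncation by an outer function (see [17]). Let $O$ be the outer function of the variable $1/z$ with positive mean and with modulus $\min(1,\tau/|v|)$ on the circle. Its mean is $\exp(-\int\ln^+(|v|/\tau))$. Hence
$$
\int|1-O|^2\le2-2\int O\le2\int\ln^+\frac{|v|}\tau\le\tau^{-2}\int_{|v|>\tau}|v|^2 .
$$
Splitting the circle according to whether $|v|>\tau$, we get
$$
\int|(1-O)v|^2\le5\int_{|v|>\tau}|v|^2\le5\int_0^{N/n}V^2 .
$$
This bounds the squared $\ell^2$ norm of $\chi_+\Theta((1-O)v)$.

The function $Ov$ has only negative frequencies, and $|Ov|\le\tau$. So $g'=\chi_+\Theta(Ov)$ is a free response of order $N$, and Lemma 3 gives
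$$
\sum_{j\ge n-1}|g'_j|^2\le\frac Nn\tau^2\le\int_0^{N/n}V^2 .
$$
Adding the two parts proves (12).

Put $t_k=N2^{-k}$. Apply Hölder's inequality on each block $2^k-1\le j<2^{k+1}-1$, followed by (12). Since $\int_0^{t_k}V^2\le\sum_{i>k}t_iV(t_i)^2$ and $\mu/2<1$,
$$
\begin{aligned}
[g]_\mu^\mu&\le C_\mu N^{1-\mu/2}\sum_{k\ge0}t_k^{\mu/2-1}\sum_{i>k}t_i^{\mu/2}V(t_i)^\mu\\
&\le C_\mu N^{1-\mu/2}\sum_{i\ge1}t_i^{\mu-1}V(t_i)^\mu\ \le\ C_\mu N^{1-\mu/2}\int_0^1t^{\mu-2}V(t)^\mu\,dt .
\end{aligned}
$$
The second step sums a geometric series in $k$, and the third uses the monotonicity of $V$. With (11), this is the second bound in (9). Theorem 2 follows. ∎
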